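\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\cf}{\mathfrak{c}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\weak}{\mathbin{\mathcal{W}}}
\newcommand{\glob}{\mathcal{G}}
\newcommand{\future}{\mathcal{F}}
\newcommand{\loc}[1]{\mathit{#1}}

\title{Timelocks and Branching Time in Parameterized Timed Systems with Conjunctive Guards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Networks of timed automata with conjunctive guards have small cutoffs for linear-time specifications. These cutoffs do not tell whether time can still diverge from every reachable configuration. We prove that this property, timelock-freedom, has a computable cutoff and is therefore decidable for all network sizes at once, in dense time and with any number of clocks. When every replicated process has one clock, we compute a finite list of patterns that describes the timelocked configurations of all sizes. We do the same for a positive existential branching-time logic with time-bounded until and unbounded weak until, whose left operands mention locations only. We also solve safety games, again with one clock, in which an environment fires transitions without location guards at integer times. These games have no multiply recursive cutoff. With two clocks per process, parameterized model checking is undecidable for one fixed TCTL formula of our specification language.
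\end{abstract}

\section{Introduction}

A timed model can satisfy its specification for the wrong reason. If a process must leave a location before a deadline and the others keep it from doing so, time stops, and the missed deadline never shows up as a violation. Such a configuration is a \emph{timelock}. For a single timed automaton, ruling out timelocks is a standard first step of verification \cite{HNSY}. For a system with an unknown number of processes, it has to be done for every size.

Spalazzi and Spegni \cite{SS14} carried the cutoffs of Emerson and Kahlon \cite{EK} over to timed automata with conjunctive guards. Their proof deletes processes from a counterexample computation. A timelock, however, is the \emph{absence} of a continuation, and deleting a process can create one. Nor is a timelock always a deadlock: the processes may keep moving forever while time fails to advance. The same difficulty affects every specification that nests one path quantifier inside another.

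Our first result covers the whole model of \cite{SS14}. From the templates one can compute a number $c$ such that
\[
\begin{array}{l}
\text{every network is timelock-free}\quad\textit{iff}\\
\qquad\text{every network with at most $c$ replicated processes is timelock-free.}
\end{array}
\]
There is no restriction on the number of clocks, on resets, on invariants or on strict inequalities.

Our second result assumes one clock per replicated process, next to an arbitrary coordinator. We compute finitely many patterns such that a configuration of any size is timelocked exactly when it contains one of them. This gives a single supervisor that removes all timelocks and no time-divergent behavior. The method extends to a branching-time logic and to scheduler synthesis against a sampled environment, with the restrictions stated in the abstract and defined in Sect.~\ref{sec:logic}.

Finally, we give two limits. The synthesis problem is not multiply recursive. With two clocks per process, the formula $A\glob(p\to E\future_{\le1}q)$ is undecidable. The decidability of TCTL stated in \cite{SS14} therefore does not hold for nested path quantifiers, and timelock-freedom is decidable although a formula of nearly the same shape is not.

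\section{Related Work}

\textbf{Cutoffs for Guarded Protocols.}
The cutoffs of \cite{EK} were tightened and extended to fairness and to local deadlocks, the latter for restricted conjunctive templates \cite{AJK,JS}. Timed versions appear in \cite{SS14,SS20}. These works concern properties of single computations. A deadlock in \cite{SS14} is a configuration without any enabled step, and two processes per location suffice to keep the transitions disabled. Section~\ref{sec:case} shows that no such bound holds for timelocks.

\noindent\textbf{Parameterized Timed Networks.}
With rendezvous and a controller, safety is decidable for one clock per process \cite{AJ} and undecidable for two \cite{ADM}. For disjunctive guards, Andr\'e \emph{et al.} \cite{AJKS} decide reachability of global configurations, and use it to detect timelocks caused by unavailable location guards. We take the encoding of one-clock regions as well-quasi-ordered words from \cite{AJ,OW}. Our lower bounds adapt the storage of a channel in fractional parts \cite{OW} and the chaining of processes by two clocks \cite{ADM}.

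\noindent\textbf{Populations and Flows.}
Population control \cite{BDGGG} asks for a strategy that works for any number of untimed agents. To solve its stochastic version, Colcombet, Fijalkow and Ohlmann \cite{CFO} introduced the sequential flow problem, which is studied further in \cite{GMT}. We use their theorem, and also their idea of calling it inside a decreasing chain of downward closed sets. Their tokens have finitely many states and no order. What we add is a way to separate the order of unboundedly many real-valued clocks from the unbounded amount of interaction that fits into one time unit.

\section{Parameterized Networks of Timed Automata}

We use the model of \cite{SS14} and add one process that is not replicated. Taking it trivial gives back the original model.

\begin{definition}[\bf Template]
A template has finitely many locations, an initial location, finitely many clocks, an invariant for each location, and finitely many transitions $(s,g,r,\gamma,s')$. The invariants and $g$ are Boolean combinations of constraints $x\sim m$, with $x$ a clock, $m\in\nat$ and ${\sim}\in\{<,\le,=,\ge,>\}$. The invariant of the initial location is $\top$. The set $r$ lists the clocks to reset. The \emph{guard} $\gamma$ is a set of locations of the templates under consideration, and it contains all initial locations.
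\end{definition}
Different templates have disjoint locations. Rational constants can be scaled away. Comparisons $x\sim x'$ change their truth value only at resets and can be recorded in the locations.

\begin{definition}[\bf PNTA]
A network over $(U_0,\dots,U_k)$ consists of one instance of $U_0$, the \emph{coordinator}, and finitely many instances of $U_1,\dots,U_k$, the \emph{workers}. A \emph{configuration} gives each instance a location and nonnegative real clock values that satisfy its invariant. Initially all instances are in their initial locations with all clocks $0$. There are two kinds of step:
\begin{itemize}
\item a \emph{delay} adds some $d>0$ to all clocks, provided all invariants hold throughout;
\item a \emph{discrete step} lets one instance take a transition $(s,g,r,\gamma,s')$, provided its clocks satisfy $g$, all other instances are in $\gamma$, and the invariant of $s'$ holds after the reset.
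\end{itemize}
\end{definition}

\begin{definition}[\bf Timelock]
A \emph{computation} is a sequence of steps. Its \emph{duration} is the sum of its delays, and it is \emph{divergent} if this sum is infinite. A configuration is \emph{timelocked} if no divergent computation starts in it. A network is \emph{timelock-free} if no reachable configuration is timelocked.
\end{definition}

A \emph{subconfiguration} is obtained by deleting workers. The next observation underlies the cutoffs of \cite{EK,SS14}.

\begin{lemma}[\bf Projection Lemma]\label{lem:proj}
Deleting some workers and their discrete steps from a computation gives a computation of the same duration. In particular, a subconfiguration of a reachable configuration is reachable in the smaller network.
\end{lemma}
\begin{proof}
Guards and invariants are universal conditions on the instances.\qed
\end{proof}

Let $K\ge1$ bound the constants of the templates. The \emph{cell} of a clock value is the member of $\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$ that contains it. The \emph{local state} of an instance gives its location and, for each clock, its cell and whether its value is an integer. Two configurations are in the same \emph{region} if, up to renaming workers, they have the same local states and the same order, including ties, on the fractional parts of all clocks. Regions form a time-abstract bisimulation, with finitely many classes for each network \cite{AD}.

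\smallskip\noindent\textbf{Flows.}
Let $V$ be a finite set. A vector in $\nat^V$ places tokens on $V$. A \emph{flow} $f\in\nat^{V\times V}$ moves all tokens at once, sending $f(u,v)$ of them from $u$ to $v$. For a set $R$ of flows and $Y\subseteq\nat^V$, let $\Pre^*(R,Y)$ be the set of vectors that some finite sequence of flows in $R$ takes into $Y$. A downward closed set of vectors is represented by the finitely many minimal vectors outside it.

\begin{theorem}[\bf Sequential Flow Theorem \cite{CFO}]\label{th:flow}
If $R$ and $Y$ are downward closed, then $\Pre^*(R,Y)$ is downward closed and can be computed from $R$ and $Y$.
\end{theorem}
Let $R^*$ be the set of flows obtained by following each token from the start to the end of a finite sequence of flows in $R$. It too is downward closed and computable. Indeed, tag each token with a destination that never changes, and apply the theorem on $V\times V$ with the target that every token is at its destination.

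\section{A Temporal Logic and a Game for PNTA}\label{sec:logic}

Index variables $i,j$ range over the workers. The atoms are $i=j$, $s(i)$ (worker $i$ is in location $s$) and $s(0)$ (the coordinator is in $s$).

\begin{definition}[\bf Continuation Formulae]
A \emph{location formula} $P$ is built from $\top$, $\bot$, atoms and negated atoms with $\wedge$, $\vee$ and the universal index quantifier $\bigwedge_i$. The \emph{continuation formulae} are
\[
\phi ::= P \mid \phi\wedge\phi \mid \phi\vee\phi \mid {\textstyle\bigwedge_i}\phi
\mid E(P\until_{\sim q}\phi) \mid E(P\weak\phi)
\]
with ${\sim}\in\{<,\le,=\}$ and $q\in\nat$.
\end{definition}
A configuration satisfies $E(P\until_{\sim q}\phi)$ if it has a finite computation of duration $\sim q$ that satisfies $P$ throughout and $\phi$ at the end. It satisfies $E(P\weak\phi)$ if it has such a computation of any finite duration, or a divergent computation that satisfies $P$ throughout. We write $E\future_{\sim q}\phi$ for $E(\top\until_{\sim q}\phi)$ and $E\glob P$ for $E(P\weak\bot)$. Thus $E\glob\top$ says that the configuration is not timelocked. To range over divergent computations only, conjoin it to the right operand.

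A \emph{specification} has the form $A\glob\phi$, where $\phi$ has no free variables. It holds in a network if all reachable configurations satisfy $\phi$. For example,
\[
A\glob\,{\textstyle\bigwedge_i}\bigl(\neg\loc{try}(i)\vee E\future_{\le5}(\loc{cs}(i)\wedge E\glob\top)\bigr)
\]
says that any request can be served within five time units without stopping time.

\begin{definition}[\bf Sampled Safety Game]
Let the transitions be divided into \emph{controllable} and \emph{uncontrollable} ones, where the guard $\gamma$ of each uncontrollable transition contains all locations. Let $P$ be a location formula without free variables. In each round, the \emph{environment} first takes any finite sequence of uncontrollable discrete steps. The \emph{scheduler} then performs a computation of duration $1$ that uses only controllable transitions, none of them at its final instant. The scheduler wins if it completes every round and $P$ always holds.
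\end{definition}
Uncontrollable transitions can model requests, inputs and faults that are read once per period. Invariants give the deadlines. The scheduler acts at arbitrary real times.

\section{Cutoff Theorem for Timelocks}

\begin{theorem}[\bf Timelock Cutoff Theorem]\label{th:timelock}
Given templates $(U_0,\dots,U_k)$ with any number of clocks, one can compute $c\in\nat$ such that all networks are timelock-free iff all networks with at most $c$ workers are.
\end{theorem}

The proof has two steps. The \emph{Progress Lemma} replaces divergence by a requirement on a very short time interval. The \emph{Bounding Lemma} shows that this requirement is a flow problem, because the order of the clocks plays no role inside that interval.

Give the coordinator a new clock $z$ that is never reset or tested. The \emph{alarm} of a clock other than $z$ is the first time strictly in the future at which it will have an integer value, unless it is reset. The alarm of $z$ is the first time strictly in the future at which it is a multiple of $1/2$. In a configuration $\cf$, let $\delta(\cf)\in(0,1/2]$ be the time until the earliest alarm. The clocks with this alarm are \emph{leading}. We say that $\cf$ \emph{can progress} if it has a computation of duration $\delta(\cf)$, or a shorter computation that resets all its leading clocks.

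\begin{lemma}[\bf Progress Lemma]\label{lem:progress}
A network is timelock-free iff every reachable configuration can progress.
\end{lemma}
\begin{proof}
A divergent computation from $\cf$ has a prefix of duration $\delta(\cf)$, after splitting a delay if necessary. This gives one direction.

Conversely, suppose every reachable configuration can progress. Let $\cf$ be reachable and let $t$ be the alarm of $z$ in $\cf$. We show that time $t$ can be reached, by induction on the number of clocks with an alarm before $t$. If there is none, then $z$ is leading. It is never reset, so the computation that witnesses progress reaches $t$.

Otherwise that computation ends before $t$, in a reachable configuration. Every clock that it resets now has an alarm after $t$, since $t$ was at most $1/2$ away. If it does not reset some leading clock, then it ends exactly at the alarm of that clock, and the new alarm is also after $t$. All other alarms are unchanged. Hence fewer clocks have an alarm before $t$, and the induction hypothesis applies.

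Repeating the argument reaches every later multiple of $1/2$.\qed
\end{proof}

\begin{lemma}[\bf Bounding Lemma]\label{lem:bounding}
One can compute $c$ such that every configuration that cannot progress has a subconfiguration with at most $c$ workers that cannot progress.
\end{lemma}
\begin{proof}
Let $V$ consist of the local states in which some clocks are marked. The clock $z$ contributes only its mark. Mark the leading clocks of $\cf$ and regard each instance as a token. This gives a vector $\mu(\cf)\in\nat^V$. Let $R$ contain the following flows.
\begin{enumerate}
\item[(a)] All tokens stay in place, except possibly one. That token takes a transition allowed by its clock constraint and target invariant, and all other tokens are in its guard. The clocks that are reset lose their marks.
\item[(b)] Every token moves its integer clocks just past their integer value, and its new local state satisfies its invariant.
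\end{enumerate}
Let $Y$ contain the vectors without marks. Let it also contain the vectors in which every token can make move (b), and still satisfies its invariant when its marked clocks other than $z$ then reach the next integer. Both $R$ and $Y$ are downward closed and can be read off the templates.

We claim that $\cf$ can progress iff $\mu(\cf)\in\Pre^*(R,Y)$. Before time $\delta(\cf)$, no delay brings a clock to an integer value. For clocks that have not been reset, this is the definition of $\delta(\cf)$. For the others it follows from $\delta(\cf)\le1/2$. So a computation of duration less than $\delta(\cf)$ is a sequence of moves (a) and (b). Conversely, any finite sequence of such moves is realized by taking the delays small enough. All leading clocks have been reset exactly when no mark is left. A computation of duration $\delta(\cf)$ may be assumed to end with a delay. Apart from $z$, the clocks that reach an integer at the end of this delay are exactly those still marked. So the delay is possible iff the second condition in the definition of $Y$ holds. This proves the claim.

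Compute $\Pre^*(R,Y)$ by Theorem~\ref{th:flow}. Let $c$ exceed the number of tokens of each minimal vector outside it. If $\cf$ cannot progress, then $\mu(\cf)$ lies above such a vector $m$. Keep the coordinator, the instances that make up $m$, and the owner of one leading clock. The resulting subconfiguration $\cf'$ has at most $c$ workers, and $\delta(\cf')=\delta(\cf)$. Its clocks are therefore marked as in $\cf$. Hence $\mu(\cf')\ge m$, and $\cf'$ cannot progress.\qed
\end{proof}

Theorem~\ref{th:timelock} follows. A network that is not timelock-free reaches a configuration that cannot progress. By Lemmas~\ref{lem:bounding} and~\ref{lem:proj}, so does a network with at most $c$ workers. By Lemma~\ref{lem:progress}, that network is not timelock-free.

\section{Cutoff Theorem for One-Clock Workers}

The Progress Lemma detects that a timelock exists, but it does not tell which configurations are timelocked. A configuration may let much time pass before it gets stuck. To recognize it one has to follow the order of its clocks. In this section $U_1,\dots,U_k$ have one clock each, and $U_0$ is arbitrary.

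A set of configurations, of all sizes, is \emph{hereditary} if it is a union of regions and is closed under subconfigurations. A \emph{basis} for it is a finite list of regions, called \emph{patterns}, such that a configuration lies outside the set iff one of its subconfigurations lies in a pattern.

\begin{theorem}[\bf Pattern Theorem]\label{th:pattern}
For one-clock workers, the following sets are hereditary and have a computable basis:
\begin{enumerate}
\item[(i)] the configurations that satisfy a given continuation formula $\phi$ without free variables;
\item[(ii)] the configurations from which the scheduler wins a given sampled safety game.
\end{enumerate}
If no pattern has more than $c$ workers, then $c$ is a cutoff for $A\glob\phi$ in case (i), and for winning from the initial configuration in case (ii).
\end{theorem}

The \emph{Regularity Lemma} represents hereditary sets by finite automata. The \emph{Unit Lemma}, which is the main step, computes predecessors over one time unit. Unbounded time is then handled by a decreasing iteration.

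We write a region as a word
\[
a_0\ \#\,B_0\ \#\,B_1\ \cdots\ \#\,B_m .
\]
Here $a_0$ is the local state of the coordinator. The group $B_0$ lists the clocks with fractional part $0$. The nonempty groups $B_1,\dots,B_m$ list the other clocks by increasing fractional part. The clock of a worker is written as the local state of that worker, and a clock of the coordinator by its name. Every order inside a group is allowed. We identify a union of regions with its set of words.

\begin{lemma}[\bf Regularity Lemma]\label{lem:reg}
Every hereditary set has a basis and is regular. A basis can be computed from an automaton for the set. Every decreasing sequence of hereditary sets is eventually constant.
\end{lemma}
\begin{proof}
A region is a finite sequence of finite multisets over a finite alphabet. By the lemmas of Dickson and Higman \cite{Hig}, such sequences are well-quasi-ordered by embedding. The letters of the coordinator occur once each, so an embedding matches them, and it exhibits one region as a subconfiguration of the other. This gives the existence of a basis and the claim on decreasing sequences. The words above a fixed region form a regular language, so hereditary sets are regular.

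To find a basis, repeatedly add a region that is outside the set and above none of those listed so far. This stops because the order is a well-quasi-order.\qed
\end{proof}

Fix a hereditary set $P$ whose membership depends on locations only. For a set $Y$, consider the configurations with a computation that stays in $P$ and ends in $Y$. Let $\Pre_0(Y)$, $\Pre_<(Y)$ and $\Pre_1(Y)$ contain those for which this computation has, respectively, duration $0$, duration less than $1$, and duration $1$ with no discrete step at time $1$.

\begin{lemma}[\bf Unit Lemma]\label{lem:unit}
If $Y$ is hereditary, so are $\Pre_0(Y)$, $\Pre_<(Y)$ and $\Pre_1(Y)$. Automata for them can be computed from automata for $P$ and $Y$. The same holds if computations may use only a given subset of the transitions.
\end{lemma}
\begin{proof}
The last claim follows from the others by deleting transitions. Give the coordinator a new clock $z$ that starts at $0$ and is never reset. Allow only configurations in $P$ with $z\le1$, and allow discrete steps only while $z<1$. The three sets now describe reachability of $Y$ with $z=0$, $z<1$ and $z=1$. They are unions of regions, and they are hereditary by Lemma~\ref{lem:proj}.

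\smallskip\noindent\emph{Forgetting clocks that will be reset again.}
Give each clock a status: \emph{old}, \emph{volatile} or \emph{final}. At the start all clocks are old. At a reset, a clock chooses to be volatile or final. A final clock cannot be reset. Old and final clocks have real values as before, and we call them \emph{numeric}. A volatile clock has only a cell. This is $\{0\}$ after a reset, becomes $(0,1)$ at the next delay, and stays so until the next reset. The target $T$ requires that no clock is volatile, that $z$ has the required value, and that the underlying configuration is in $Y$.

This annotation does not change reachability of the target. In an actual computation, declare the last reset of each clock final and its earlier resets volatile. Conversely, in an annotated computation that reaches $T$, each volatile clock is reset again at a time less than $1$. In both directions the true value of a volatile clock stays below $1$, so its recorded cell is correct.

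Statuses become part of the local states, and regions now order the numeric clocks only. In a word, the workers with a volatile clock form one extra group after $a_0$. Volatile clocks of the coordinator are not listed. Lemmas~\ref{lem:proj} and~\ref{lem:reg} hold with the same proofs. So the set $X$ of annotated words from which $T$ is reachable is hereditary, and hence regular. It remains to find an automaton for it.

\smallskip\noindent\emph{Quiet and loud steps.}
Split the delays so that each piece is of one of three kinds. It takes some numeric clocks just past an integer, or it ends when the next numeric clock reaches an integer, or no numeric clock is an integer at any point of it. The pieces of the third kind are \emph{quiet}. So are the discrete steps that change no status. All other steps are \emph{loud}.

A clock changes status at most twice. It is numeric during at most two intervals of length at most $1$, and in each it reaches an integer at most once and leaves one at most once. The number of loud steps from a given word is therefore bounded.

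For a language $Z$, let $\mathrm{Loud}(Z)$ be the set of words with a loud step into $Z$. We fix the position inside a group at which a step inserts a letter. If $Z$ is regular, then $\mathrm{Loud}(Z)$ is effectively regular. A discrete step tests all letters against a guard and edits a bounded number of them. A delay rewrites each letter and either turns $B_0$ into the first nonzero group or moves the last group to the place of $B_0$. Preimages under these operations preserve regularity. For the last one, guess the states of an automaton for $Z$ at the two ends of the moved group.

Let $\mathrm{Quiet}(Z)$ be the set of words from which a finite, possibly empty, sequence of quiet steps leads into $Z$. A quiet step resets only volatile clocks, which stay volatile. It therefore leaves all letters in their positions and just rewrites local states. Whether a rewriting is a quiet step depends only on the flow that counts its pairs of old and new local states. This uses that $P$ depends on locations only. Let $R$ be the downward closure of the set of these flows. It is computable from the templates and a basis for $P$. By Lemma~\ref{lem:proj}, a member of $R$ that includes the token of the coordinator is again the flow of a quiet step.

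Consequently, quiet steps lead from $w$ to $w'$ iff the two words have the same separators and clock names in the same positions, and the flow that counts their pairs of local states is in $R^*$. By Theorem~\ref{th:flow}, $R^*$ is downward closed and computable. An automaton that reads $w$ and $w'$ in parallel can test membership in it by counting up to a threshold. So $\mathrm{Quiet}(Z)$ is effectively regular when $Z$ is regular.

\smallskip\noindent\emph{An equation with one solution.}
The set $X$ satisfies
\begin{equation}\label{eq:unit}
Z=\mathrm{Quiet}\bigl(T\cup\mathrm{Loud}(Z)\bigr).
\end{equation}
No other language does. Membership of $w$ in the right-hand side depends on $Z$ only through words reached from $w$ by quiet steps and one loud step. From these words the largest possible number of loud steps is smaller than from $w$. By induction on this number, any two solutions agree.

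Now enumerate all finite automata until the language of one satisfies (\ref{eq:unit}). Each test is effective, and the search ends because $X$ is regular. (Enumerating regular certificates goes back at least to Pachl \cite{Pachl}.) Finally, restrict $X$ to the words with $z=0$ and all clocks old, and erase the annotations.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:pattern}]
(i) To handle free variables, label each worker with a set of index variables, each variable being used at most once. Labels never change along a computation and can be treated as part of the locations. For a subformula $\psi$, let $M_\psi$ be the hereditary set of labelled configurations in which some free variable of $\psi$ labels no worker. Let $[\psi]$ consist of $M_\psi$ and of the configurations that satisfy $\psi$ under the assignment given by the labels. We show by induction that $[\psi]$ is hereditary and compute an automaton for it. In each case below, $M_\psi$ is added to the set described.

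Literals are immediate, and $\wedge$ and $\vee$ give intersection and union. A configuration satisfies $\bigwedge_i\psi$ iff moving the label $i$ to any worker gives a member of $[\psi]$. This condition is hereditary. Its complement is the preimage of a regular language under a finite-state relabelling, so it is effectively regular.

For the temporal operators, apply Lemma~\ref{lem:unit} with the set $[P]$, and put $Y=[\psi]$. Cut a computation at integer times, assigning the discrete steps at time $j$ to the piece that starts at $j$. This shows that $E(P\until_{=q}\psi)$ and $E(P\until_{<q}\psi)$ define
\[
\Pre_1^{\,q}(\Pre_0(Y))\qquad\text{and}\qquad\bigcup_{j<q}\Pre_1^{\,j}(\Pre_<(Y)).
\]
Their union handles $\le q$. For $E(P\weak\psi)$, let $X_0$ contain all configurations and put
\[
X_{j+1}=\Pre_<(Y)\cup\Pre_1(X_j).
\]
These sets are hereditary and decreasing. By Lemma~\ref{lem:reg} we find $j$ with $X_{j+1}=X_j$. A configuration that satisfies the formula lies in every set of the sequence. Conversely, from $X_j$ one can stay in $P$ and either reach $Y$ or return to $X_j$ after one time unit. Repeating this reaches $Y$ or gives a divergent computation. So $X_j$ is the required set.

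(ii) For a hereditary set $X$, let $\Box X$ contain the members of $X$ whose uncontrollable successors are all in $X$. It is effectively regular. It is also hereditary, because an uncontrollable step of a subconfiguration is enabled in the full configuration too. The sequence $X\supseteq\Box X\supseteq\Box\Box X\supseteq\cdots$ thus reaches a limit $\Box^*X$. This is the set from which no sequence of uncontrollable steps leaves $X$.

Let $W_0$ contain all configurations, and let $W_{j+1}=\Box^*\Pre_1(W_j)$, where $\Pre_1$ uses controllable transitions only. Note that $\Pre_1(W_j)\subseteq P$. By induction, $W_j$ is the set from which the scheduler can survive $j$ rounds. The sequence decreases, so we find $j$ with $W_{j+1}=W_j$. From $W_j$ the scheduler can end every round in $W_j$, and so it wins. Outside $W_j$ it loses within $j$ rounds.

For the cutoffs, suppose a reachable configuration violates $\phi$. It has a subconfiguration in a pattern, which violates $\phi$ and is reachable by Lemma~\ref{lem:proj}. Likewise, a losing initial configuration has a subconfiguration in a pattern, which is losing and initial.\qed
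\end{proof}

For $\phi=E\glob\top$, the patterns give the supervisor announced in the introduction: forbid every step that would create one. The remaining system is timelock-free and keeps all divergent computations. In case (ii), the patterns give one scheduler for all winning sizes. In each round it searches the region graph for a safe computation that ends in a configuration free of patterns.

\section{Decidability and Its Limits}

\begin{theorem}[\bf Decidability Theorem]\label{th:dec}
Given templates $(U_0,\dots,U_k)$, the question whether a property holds in all networks is:
\begin{enumerate}
\item[(i)] decidable for timelock-freedom, with any number of clocks;
\item[(ii)] decidable for specifications $A\glob\phi$ with $\phi$ a continuation formula, if workers have one clock;
\item[(iii)] decidable for winning a sampled safety game, if workers have one clock, but with no multiply recursive algorithm or cutoff;
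\item[(iv)] undecidable for $A\glob(\neg p(0)\vee E\future_{\le1}q(0))$, with one worker template that has two clocks.
\end{enumerate}
\end{theorem}
\begin{proof}
Each property is decidable for a fixed network by the region construction \cite{AD,ACD}. Theorems~\ref{th:timelock} and~\ref{th:pattern} then give the positive claims.

\smallskip\noindent\emph{Lower bound in (iii).}
A lossy channel system has finitely many states and transitions $t=(s,!a,s')$ or $t=(s,?a,s')$, with $a$ in an alphabet $\Sigma$. We use the following semantics, which reaches the same states as the usual one. A write $!a$ appends $a$ to the channel or does nothing. A read $?a$ requires that $a$ occurs in the channel, and deletes the shortest prefix that ends in $a$. Reachability of a state $s_f$ from $s_0$ and the empty channel is not multiply recursive \cite{CS}. We may assume that $s_f\ne s_0$ and that no transition enters $s_0$.

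The coordinator has clocks $u,y$. Its locations are the states of the channel system, with $s_0$ initial, a location $\loc{free}$, and three locations with invariant $u<1$ for each $t$. A write and a read from $s$ to $s'$ become, respectively,
\[
\begin{array}{l}
s\longrightarrow\loc{keep}_t\xrightarrow{y:=0}\loc{gap}_t
\xrightarrow{y>0,\ y:=0}\loc{put}_t\xrightarrow{y=0,\ \text{no worker in }\loc{new}}s',\\[3pt]
s\longrightarrow\loc{skip}_t\xrightarrow{y:=0}\loc{cut}_t
\xrightarrow{y=0}\loc{keep}_t\longrightarrow s'.
\end{array}
\]
The first transition of each chain is uncontrollable and resets $u$. It requires $u\ge1$ unless $s=s_0$. The coordinator can go to $\loc{free}$ from a state $s\ne s_0$ if $u\ge1$. It can also do so from $\loc{skip}_t$ if $t$ reads $a$ and no worker is in location $a$.

A worker has a clock $x$ and the locations $\loc{idle}$ (initial), $\loc{new}$, $\loc{done}$ and $a\in\Sigma$. The locations in $\Sigma$ have invariant $x\le1$. The transition $\loc{idle}\to\loc{new}$ is uncontrollable. The others are:
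\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\textit{Transition}&\textit{Clock}&\textit{Coordinator in $s_0$ or in}\\
\loc{new}\to a&x:=0&\loc{put}_t\text{, where $t$ writes }a\\
a\to a&x=1,\ x:=0&\text{any }\loc{keep}_t\\
a\to\loc{done}&x=1&\text{any }\loc{cut}_t\text{, or }\loc{skip}_t\text{ where $t$ reads }b\ne a\\
a\to\loc{done}&&\loc{free}
\end{array}
\]
All transitions not declared uncontrollable are controllable. The objective is $\neg s_f(0)$.

Suppose that a round starts with $0<x<1$ for all workers in $\Sigma$. The \emph{phase} of such a worker is the time in the round at which $x=1$. It must take a transition by then. Suppose also that workers of equal phase hold the same letter, and let $w$ list these letters by increasing phase. If the environment starts a chain, the scheduler must finish it or reach $\loc{free}$ within the round, and no time can pass in $\loc{put}_t$ or $\loc{cut}_t$.
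\begin{itemize}
\item In a write of $a$, all workers in $\Sigma$ must reset their clocks while the coordinator is in $\loc{keep}_t$. They keep their phases, and the workers in $\loc{new}$ receive one common, strictly later phase. So $w$ becomes $wa$ if there is a worker in $\loc{new}$, and is unchanged otherwise.
\item In a read of $a$, the scheduler can reach $\loc{free}$ iff $a$ does not occur in $w$. If $a$ occurs, the coordinator must leave $\loc{skip}_t$ no later than the phase of the first $a$. The scheduler can then delete the whole prefix up to that $a$, and it can delete nothing after it.
\end{itemize}
In both cases the round can be completed, and our two assumptions are preserved.

Suppose $s_f$ is reachable. The environment follows a run to $s_f$ and releases one worker per write. By induction the channel is a subword of $w$, so the scheduler never reaches $\loc{free}$, and it loses. Suppose $s_f$ is unreachable. The scheduler only lets time pass while the coordinator is in $s_0$. Afterwards it always deletes the whole prefix, and it goes to $\loc{free}$ when it can, in particular if the environment starts no chain. In $\loc{free}$ it sends all workers in $\Sigma$ to $\loc{done}$. Until then the play follows a run of the channel system, so the scheduler wins for every size.

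A game of fixed size is solvable in elementary time. A multiply recursive cutoff would thus give a multiply recursive algorithm.

\smallskip\noindent\emph{Proof of (iv).}
Take a two-counter machine with increments, decrements that block at zero, and zero tests. Assume that it starts with an increment. The coordinator has clocks $u,h$ and follows the control graph of the machine. It leaves its initial location only if all other instances are in theirs, resetting both clocks. No transition enters an initial location. A worker has clocks $x,y$ and the locations $\loc{idle}$ (initial), $G$, $H$, $A_1$, $A_2$, $B_1$, $B_2$, $\loc{used}$ and $\loc{done}$.

A zero test of counter $j$ requires $h=0$ and no worker in $A_j$. An increment or decrement $t$ from $s$ to $s'$ becomes
\[
s\xrightarrow{h=0}\loc{open}_t\xrightarrow{h=0}\loc{wait}_t
\xrightarrow{h>0,\ h:=0}\loc{close}_t\xrightarrow{h=0,\ \text{no worker in $G$ or $H$}}s'.
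\]
A worker can enter $G$ or $H$ when the coordinator is in $\loc{open}_t$ and no other worker is in that location. It can leave when the coordinator is in $\loc{close}_t$. The routes are:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{increment of }j:&\loc{idle}\to G\to A_j,&\loc{idle}\to H\to B_j;\\
\text{decrement of }j:&B_j\to G\to\loc{used},&A_j\to H\to\loc{used}.
\end{array}
\]
Entering $G$ resets $x$, and leaving it resets $y$. Workers make no other resets. Each executed instruction admits at most one worker to each route. We call the one that passes through $G$, if there is one, the \emph{witness} of the instruction.

From the halting state the coordinator enters $p$ if $h=0$ and $u=1$. The invariant $h\le0$ of $p$ is the only nontrivial one. From there it continues with
\[
p\longrightarrow\loc{search}\xrightarrow{u\le2,\ h:=0}\loc{probe}
\xrightarrow{h=0,\ \text{no worker in $A_1$, $A_2$ or }\loc{used}}q .
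\]
While it is in $\loc{probe}$, a worker in $A_1$, $A_2$ or $\loc{used}$ can move to $\loc{done}$ if $x<1$ or $y>1$.

Consider a computation that reaches $p$, and measure time by $u$. Time has passed only in the locations $\loc{wait}_t$. So the increments and decrements occupy closed intervals of positive length that tile $[0,1]$. The workers in $A_1$, $A_2$ and $\loc{used}$ are exactly the witnesses. At time $1+e$, the witness of the interval $[a,b]$ has $x=1+e-a$ and $y=1+e-b$. It can move to $\loc{done}$ iff $e\notin[a,b]$. Hence $q$ can be reached within one time unit iff some $e\in[0,1]$ lies in no witnessed interval, that is, iff some increment or decrement has no witness.

Suppose all of them have witnesses. Let $v_j$ be the number of increments of counter $j$ so far, minus the number of decrements. Between instructions, the numbers of workers in $A_j$ and $B_j$ satisfy
\[
|A_j|\ \ge\ v_j\ \ge\ |B_j|\ \ge\ 0 .
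\]
Indeed, each increment adds one worker to $A_j$ and at most one to $B_j$. Each decrement removes one from $B_j$ and at most one from $A_j$. All decrements and zero tests are therefore correct, and the machine halts. Conversely, a halting run can be simulated with enough workers, using both routes at every increment and decrement. So the specification fails in some network iff the machine halts.\qed
\end{proof}

In the last construction every finite computation extends to a divergent one, so the choice of path semantics is immaterial. Replicating the coordinator changes nothing either, since only one copy can ever start. Item (iv) thus applies to the networks of \cite{SS14}. The cutoff theorem of that paper treats a single path quantifier and is not affected.

\section{Case Study}\label{sec:case}

Consider an arbiter that must serve all pending requests in one batch of $m$ slots before time may go on. If the batch is too small, it cancels the batch and tries again.

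\smallskip\noindent\textbf{The Model.}
The arbiter is the coordinator. It starts when all workers are idle, resets its clock $h$, and enters the cycle
\[
\loc{retry}\to\loc{open}_1\to\loc{close}_1\to\cdots\to\loc{open}_m\to\loc{close}_m\to\loc{retry}.
\]
All these locations have invariant $h\le0$. It can leave $\loc{retry}$ only if no worker is in $\loc{slot}$ or $\loc{served}$. From $\loc{close}_m$ it can also go to a location $\loc{free}$ without invariant, if no worker is in $\loc{req}$.

A worker has four locations and does not use its clock. It can go from $\loc{idle}$ to $\loc{req}$ at any time. It goes from $\loc{req}$ to $\loc{slot}$ if the arbiter is in some $\loc{open}_j$ and no other worker is in $\loc{slot}$. It goes on to $\loc{served}$ if the arbiter is in some $\loc{close}_j$. It returns from $\loc{slot}$ or $\loc{served}$ to $\loc{req}$ if the arbiter is in $\loc{retry}$.

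\smallskip\noindent\textbf{Verification Results.}
Consider a reachable configuration with the arbiter on its cycle. If at most $m$ workers have left $\loc{idle}$, the arbiter can go to $\loc{retry}$, serve them all and become free. If more have left, it never becomes free, because each pass takes at most $m$ workers out of $\loc{req}$. So the network with $n$ workers is timelock-free iff $n\le m$. The supervisor of Theorem~\ref{th:pattern} amounts here to refusing request number $m+1$ while the arbiter is on its cycle.

No network has a deadlock, since the arbiter can move unless it is in $\loc{retry}$ or $\loc{free}$ or has not started, and in those cases some step is always enabled. The bound $2|U|+1$ of \cite{SS14} gives nine workers for every $m$. It therefore misses the timelock for $m\ge9$, and no bound that depends on the worker template alone is a cutoff for timelocks.

\section{Conclusions}

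Timelock-freedom is decidable for parameterized networks of timed automata with conjunctive guards, with any number of clocks. For one-clock workers, the timelocked configurations, the models of continuation formulae and the winning regions of sampled safety games are described by finitely many computable patterns. A second clock makes a fixed nested specification undecidable.

Our cutoffs come from algorithms, and we have not determined the complexity of timelock-freedom or of the logic. For one-clock workers we also leave open the strong until without a time bound, and games in which the environment may interrupt at any instant. The first is a least fixed point, so the decreasing iteration does not apply. In the second, the set that the scheduler must stay in depends on the order of the volatile clocks, which the Unit Lemma forgets.

\end{document}
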